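\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,algorithm,algpseudocode,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\im}{im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Ts}{T_{\textup{s}}}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\title{\bf Derivative-Free Semiglobal Stabilization of\\ Control-Affine Systems with a Fixed Linear Filter}
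\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Derivative-free data-driven controllers for linear systems apply a static gain to low-pass filters of the input and the output.
This paper shows that the same filters, with any stable poles, serve for nonlinear plants once the gain is replaced by a smooth static map.
We consider smooth, observable, control-affine plants, without requiring uniform observability.
Two filter states per signal suffice to reproduce approximately, on compact sets, the trajectories of any smooth state feedback that meets a condition at steady states.
This condition is void when a constant input and a constant output determine the state.
If, in addition, the plant is zero-state observable and its linearization is observable, a filter of order at least two achieves exponential stability with a prescribed compact set in the basin if and only if such a state feedback does and the filter suffices for the linearization.
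Thus, the order $\max\{n,2\}$ is enough for a plant of order $n$, however nonlinear.
Under a further boundedness assumption, the map can be computed from finitely many, sufficiently dense, noisy input-output records.
The results concern existence: the constructed inputs are large and oscillatory, and the design from data is a combinatorial search.
\end{abstract}

\section{Introduction}
Direct data-driven control computes a controller from measured trajectories, with no identification step \cite{depersis,vanwaarde}.
In continuous time, the first formulations needed derivatives of the measurements.
Bosso, Borghesi, Iannelli, Notarstefano, and Teel \cite{bosso24} removed this need for linear time-invariant plants.
For a single-input single-output plant of order $n$, they pass the input and the output through stable linear filters of order $n$, as in adaptive observers \cite{kreisselmeier}.
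A linear matrix inequality (LMI) then gives a stabilizing static gain on the filter state.
The filter is chosen before seeing the data, its poles may be slow, and its initial state is arbitrary.

The approach has been extended to multivariable plants and output regulation \cite{bosso25}, noisy data \cite{bosso25noise}, and linear quadratic control \cite{li}; see also \cite{possieri}.
In these works the plant is linear, and the filter state is asymptotically the state of a non-minimal realization.
The extension to nonlinear plants was left open in \cite{bosso24}.

The nonlinear designs from input-output data in \cite{dai,straesser} work in discrete time and use uniform observability and a dictionary of functions.
In continuous time, even model-based designs adapt the controller dynamics to the plant.
Semiglobal separation principles \cite{teelpraly,atassi} assume uniform observability and use observers whose bandwidth is tuned to the plant and to the desired basin.
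Without uniform observability, the controllers in \cite{coron,shimteel,templated} are time-varying, sampled, or hybrid.
Linear filters of order $O(n)$ do reconstruct the state of observable autonomous systems \cite{andrieupraly}, but with inputs the reconstruction map depends in general on the past input \cite{bernard}.
Approximation by linear filters and a static map \cite{boydchua} requires an order that grows with the accuracy.
To our knowledge, no published result says which nonlinear plants can be stabilized through a filter fixed in advance.

This paper answers that question for smooth control-affine plants, under the observability assumptions stated below.
We call a state feedback \emph{unambiguous} if it does not move the input in conflicting directions at states that share the same constant input and constant output (Definition~\ref{def:unamb}).
The contributions are the following.
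\begin{itemize}
\item For an observable plant of any order, any filter of order two or more reproduces the trajectories of any unambiguous state feedback, on compact sets and to any accuracy (Theorem~\ref{thm:track}).
\item Let the plant also be zero-state observable, with observable linearization.
Then exact stabilization of a compact set is possible if and only if an unambiguous state feedback achieves it and the filter suffices for the linearization (Theorem~\ref{thm:exact}).
In that case, every stabilizing gain of the linear theory extends to a nonlinear map with the prescribed set in its basin.
The set may contain arbitrary initial states of the filter.
\item If, moreover, bounded inputs and outputs imply bounded states, a stabilizing polynomial map can be found from a finite, sufficiently dense set of noisy records, with no model and no derivatives (Theorem~\ref{thm:data}).
\end{itemize}

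The proof does not reconstruct the plant state.
We add fine ripples to the static map.
The mean input produced by a ripple depends on the speed at which the filter state crosses it, and that speed depends on unmeasured quantities.
The underlying formula is Adler's, for the pulling of an oscillator \cite{adler}.
Related time-periodic techniques are Lie bracket averaging \cite{kurzweil,duerr} and virtual measurements by signal injection \cite{combes}.
Enlarging a family of vector fields step by step follows the saturation method of \cite{jurdjevic}.
It was shown in \cite{maass} that static feedback can make a fixed dynamical system computationally universal.
Here, however, the only feedback path is the plant input, and the loop has no external clock and no reset.

Section~\ref{sec:problem} states the problem.
Sections~\ref{sec:track} and \ref{sec:exact} treat the approximation of state feedback and exact stabilization.
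Section~\ref{sec:data} gives the design from data, Section~\ref{sec:examples} contains examples, and Section~\ref{sec:conclusion} concludes.

\emph{Notation:} Smooth means $C^\infty$, and $C_c^\infty(O)$ is the set of smooth functions with compact support in the open set $O$.
The closed ball of radius $r$ about the origin is $\B_r$, the standard basis vectors are $\e_i$, and $\cL_f$ is the Lie derivative along $f$.
The largest absolute entry of a matrix $M$ is $\|M\|_{\max}$.

\section{Problem Statement and Preliminaries}\label{sec:problem}
Consider the plant
\begin{equation}\label{eq:plant}
\dot x = f(x) + g(x)u, \qquad y = h(x),
\end{equation}
with $x\in\R^n$, $u\in\R^m$, $y\in\R^p$.
The maps $f$, $g=[g_1\ \cdots\ g_m]$, and $h$ are smooth, with $f(0)=0$ and $h(0)=0$.

\begin{assumption}\label{hyp:obs}
The components of $h$ and their iterated Lie derivatives along $f,g_1,\dots,g_m$ separate the points of $\R^n$.
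\end{assumption}

For analytic plants, this says that any two states are distinguished by some input.
Other inputs may make the plant unobservable.

Let $w\coloneqq(y,u)$.
Fix any controllable pair $(\Lambda,\ell)$, with $\Lambda\in\R^{\nu\times\nu}$ Hurwitz, $\ell\in\R^\nu$, and \emph{order} $\nu\ge2$.
We study the controller
\begin{equation}\label{eq:controller}
\dot\zeta = F\zeta + Ly + Gu, \qquad u=\kappa(\zeta),
\end{equation}
where $\zeta\in\R^\mu$, $\mu\coloneqq(p+m)\nu$, $F\coloneqq I_{p+m}\otimes\Lambda$, and $H\coloneqq[L\ \ G]\coloneqq I_{p+m}\otimes\ell$.
The output-feedback controller of \cite{bosso24} has $m=p=1$, $\nu=n$, $\Lambda$ diagonal, and $\kappa(\zeta)=K\zeta$.
Only $\kappa$ is to be designed.

Let $z\coloneqq(x,\zeta)$.
A \emph{feedback} is a smooth map $\psi:\R^{n+\mu}\to\R^m$.
A \emph{filter feedback} is a feedback that depends only on $\zeta$.
The \emph{solutions of $\psi$} are those of
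\begin{equation}\label{eq:loop}
\dot z = X_\psi(z)\coloneqq X_0(z)+\Gamma(z)\psi(z),\qquad
X_0\coloneqq\begin{bmatrix}f(x)\\F\zeta+Lh(x)\end{bmatrix},\quad
\Gamma\coloneqq\begin{bmatrix}g(x)\\G\end{bmatrix}.
\end{equation}
For a smooth scalar function $a(z)$, we write
\[
D_0a\coloneqq X_0^\top\nabla a,\qquad Da=(D_1a,\dots,D_ma)\coloneqq\Gamma^\top\nabla a,\qquad \dot a_\psi\coloneqq D_0a+\psi^\top Da.
\]

\begin{definition}
A feedback $\psi$ \emph{stabilizes} a compact set $\cK\subset\R^{n+\mu}$ if the origin of \eqref{eq:loop} is locally exponentially stable and its basin contains $\cK$.
For $r,T>0$ and $\varepsilon\in(0,1]$, a feedback $\psi'$ \emph{$(r,T,\varepsilon)$-tracks} $\psi$ if the following holds.
Whenever a solution of $\psi$ stays in $\B_r$ on an interval $[0,t]$ with $t\le T$, the solution of $\psi'$ with the same initial state exists on $[0,t]$ and stays within $\varepsilon$ of it.
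\end{definition}

Tracking is transitive: if $\psi'$ $(r,T,\varepsilon/2)$-tracks $\psi$ and $\psi''$ $(r+1,T,\varepsilon/2)$-tracks $\psi'$, then $\psi''$ $(r,T,\varepsilon)$-tracks $\psi$.

The steady states of the filter form the subspace $\Sigma\coloneqq\{-F^{-1}Hw: w\in\R^{p+m}\}$.
Let $\bar w(\zeta)=(\bar y(\zeta),\bar u(\zeta))$ be a linear left inverse of $w\mapsto-F^{-1}Hw$.
We call $(x,\zeta)$ \emph{stationary} if
\begin{equation}\label{eq:stationary}
\zeta\in\Sigma,\qquad h(x)=\bar y(\zeta),\qquad \cL^j_{f+g\bar u}h(x)=0\quad\text{for all }j\ge1,
\end{equation}
where $\bar u=\bar u(\zeta)$ is held constant in the Lie derivatives.
At such a point, the input $\bar u$ keeps the output and the filter constant to infinite order.
The stationary points form a closed set $\cN$.

\begin{definition}\label{def:unamb}
A feedback $\psi$ is \emph{unambiguous on a set $S$} if, for each $\zeta$, zero is not a convex combination of nonzero vectors of the form $\psi(x,\zeta)-\bar u(\zeta)$ with $(x,\zeta)\in\cN\cap S$.
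It is \emph{unambiguous} if this holds with $S=\R^{n+\mu}$.
\end{definition}

For $m=1$, this means that $\psi-\bar u$ does not take both signs at stationary points with the same $\zeta$.
Every filter feedback is unambiguous.
If a constant input and a constant output determine the state, in the sense that \eqref{eq:stationary} has at most one solution $x$ for each $\zeta$, then \emph{every} feedback is unambiguous.
This is the case whenever the state is a function of $y$, $u$, and their time derivatives, as for uniformly observable plants.

\section{Approximation of State Feedback}\label{sec:track}
We first approximate feedbacks that use $x$ only away from $\Sigma$, and then remove this restriction.

\subsection{Feedback away from the Steady States}
The next lemma computes the mean effect of a ripple.

\begin{lemma}\label{lem:ripple}
Given a feedback $\psi^\star$ and $(r,T,\varepsilon)$, there is $\varepsilon'>0$ with the following property.
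Let $\psi$ and $V$ be feedbacks, let $\varphi$ be a smooth scalar function, and set
\begin{equation}\label{eq:sigma}
\alpha\coloneqq\dot\varphi_\psi,\qquad \beta\coloneqq V^\top D\varphi,\qquad \sigma\coloneqq\frac{-\beta}{\alpha+\sqrt{\alpha^2-\beta^2}}.
\end{equation}
Suppose that $\alpha>|\beta|$ on $\B_{r+1}\cap\supp V$, and that $|\psi+\sigma V-\psi^\star|\le\varepsilon'$ on $\B_{r+1}$, where $\sigma V\coloneqq0$ outside $\supp V$.
Then $\psi+V\cos(\varphi/\delta)$ $(r,T,\varepsilon)$-tracks $\psi^\star$ for all small $\delta>0$.
\end{lemma}
\begin{proof}
Where $\alpha>|\beta|$, the means over $s$ of $1/(\alpha+\beta\cos s)$ and of $\cos s/(\alpha+\beta\cos s)$ are $(\alpha^2-\beta^2)^{-1/2}$ and $\sigma(\alpha^2-\beta^2)^{-1/2}$.
Hence
\[
\Phi(z,s)\coloneqq\Gamma(z)V(z)\int_0^s\frac{\cos s'-\sigma(z)}{\alpha(z)+\beta(z)\cos s'}\,\mathrm ds',
\]
extended by zero outside $\supp V$, is $2\pi$-periodic in $s$ and smooth for $z$ near $\B_{r+1}$.
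Along a solution of $\psi+V\cos(\varphi/\delta)$ in $\B_{r+1}$, we have $\dot\varphi=\alpha+\beta\cos(\varphi/\delta)$, and $\dot z$ is bounded independently of $\delta$.
Therefore
\[
\frac{\mathrm d}{\mathrm dt}\big(z-\delta\,\Phi(z,\varphi/\delta)\big)=X_{\psi+\sigma V}(z)+O(\delta).
\]
By Gronwall's inequality, the distance from the solution of $\psi^\star$ is at most $C\varepsilon'+O(\delta)$, where $C$ depends only on $\psi^\star$, $r$, and $T$.
Choose $\varepsilon'$ with $C\varepsilon'<\varepsilon/2$.
For small $\delta$, the same bound prevents exit from $\B_{r+1}$.
\end{proof}

With $V=0$, the lemma says that uniformly close feedbacks track $\psi^\star$.
The following result is the main step of the paper.

\begin{lemma}\label{lem:main}
Let Assumption~\ref{hyp:obs} hold.
Let $O\subset\R^\mu\setminus\Sigma$ be open, $\cD\coloneqq C_c^\infty(O)$, and let $\kappa_0$ be a filter feedback.
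For every $c\in\cD$, every feedback $V$, and every $(r,T,\varepsilon)$, there is $\kappa_1\in\cD^m$ such that $\kappa_0+\kappa_1$ $(r,T,\varepsilon)$-tracks $\kappa_0+cV$.
\end{lemma}
\begin{proof}
Call a feedback \emph{realizable} if, for every $(r,T,\varepsilon)$, it is tracked by an element of $\kappa_0+\cD^m$.
By transitivity, a feedback is realizable if, for every $(r,T,\varepsilon)$, it is tracked by a realizable one.
Let
\[
\cR\coloneqq\{\psi:\ \psi+\kappa\text{ is realizable for all }\kappa\in\cD^m\}.
\]
Then $\kappa_0\in\cR$ and $\cR+\cD^m=\cR$.
Call a feedback $V$ \emph{available} if $\psi+cV\in\cR$ for all $\psi\in\cR$ and $c\in\cD$.
We must show that every feedback is available.
Constants are available.
Availability is preserved by sums, by multiplication by smooth functions of $\zeta$, and by locally uniform limits that are smooth.

A \emph{clock} is a linear function $\theta(\zeta)$ that vanishes on $\im H$.
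It satisfies $D\theta=0$ and $\dot\theta_\psi=\omega$ for every $\psi$, where $\omega(\zeta)\coloneqq\theta(F\zeta)$.
If $\zeta\notin\Sigma$, then $F\zeta\notin\im H$, so some clock has $\omega(\zeta)>0$.
Call $c\in\cD$ \emph{clocked} if some clock has $\omega>0$ on $\supp c$.
Every element of $\cD$ is a finite sum of terms $\pm c^2$ with $c$ clocked.
To see this, use a partition of unity, and write each piece $c_1$ as $\big((c_1+c_2)^2-(c_1-c_2)^2\big)/4$ with a cutoff $c_2$ equal to one on $\supp c_1$.
Since $\cR+\cD^m=\cR$, we obtain the criterion
\begin{equation}\label{eq:criterion}
\text{$W$ is available if $\psi\pm c^2W$ is realizable for all $\psi\in\cR$ and all clocked $c$.}
\end{equation}
Below, $\psi\in\cR$, $c$ is clocked with clock $\theta$, and all estimates are uniform on a fixed, arbitrary ball.
Note that $\omega$ is bounded away from zero on $\supp c$.
As $H$ has full column rank, we can also fix a linear map $b:\R^\mu\to\R^m$ with $bL=0$ and $bG=I_m$.
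Its components satisfy $Db_i=\e_i$, and $D_0b=bF\zeta$.

\emph{Step 1: a quadratic operation.}
Let $V$ be available.
Let $a$ be smooth and such that $V\cos((\Omega\theta\pm a)/\delta)$ is available for all clocks $\theta$ and all $\Omega,\delta>0$.
We claim that
\begin{equation}\label{eq:quadratic}
(V^\top Da)\,V\quad\text{is available.}
\end{equation}
Set $\varphi\coloneqq\Omega\theta\mp a$ and $\tilde V\coloneqq\sqrt{2\Omega\omega}\,cV$.
Then $\psi+\tilde V\cos(\varphi/\delta)\in\cR$.
As $\Omega\to\infty$, the quantities \eqref{eq:sigma} for $(\psi,\tilde V,\varphi)$ satisfy, on $\supp c$,
\[
\alpha=\Omega\omega+O(1),\qquad \beta=\mp\sqrt{2\Omega\omega}\,c\,V^\top Da,\qquad \sqrt{\alpha^2-\beta^2}=\Omega\omega+O(1).
\]
Thus $\alpha>|\beta|$ for large $\Omega$, and $\sigma\tilde V\to\pm c^2(V^\top Da)V$.
Lemma~\ref{lem:ripple} and \eqref{eq:criterion} prove \eqref{eq:quadratic}.

\emph{Step 2: products and derivatives along the inputs.}
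Step 1 applies to $a=b_i$, since the cosine is then a function of $\zeta$.
So $V_iV$ is available whenever $V$ is.
Applying this also to $V+\e_k$ and subtracting shows that $V_i\e_k$ is available for all $i,k$.
Hence the available feedbacks form a set $\cA^m$, where $\cA$ is a linear space of smooth scalar functions.

Taking $V=a\e_1$ and $i=1$ shows that $a^2\in\cA$ for $a\in\cA$, so $\cA$ is an algebra.
It contains the smooth functions of $\zeta$.
By polynomial approximation, it contains every smooth function of finitely many of its elements.
Step 1 therefore applies to every $a\in\cA$, and $V=\e_i$ gives $D_ia\in\cA$ for $i=1,\dots,m$.

\emph{Step 3: feeding back a time derivative.}
Let $a,\chi\in\cA$ and $d\coloneqq D_1a$.
Fix a sign, and suppose that $\pm d\ge\eta>0$ on $\supp(c\chi)$.
Define
\begin{equation}\label{eq:T}
q\coloneqq\pm c^2\chi^2,\qquad \mathcal T\psi\coloneqq\psi+q\,\dot a_\psi\,\e_1.
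\end{equation}
Note that $qd\ge0$.
We claim that $\mathcal T$ maps $\cR$ into $\cR$.
Set
\[
\varphi\coloneqq\Omega\theta+a,\qquad
\tilde\psi\coloneqq\psi+\Omega\omega q\,\e_1,\qquad
\tilde V\coloneqq\Omega\omega\,c\chi\sqrt{(2+qd)/|d|}\;\e_1,
\]
where $\tilde V\coloneqq0$ outside $\supp(c\chi)$.
Here $|d|$ may be replaced by a smooth positive function of $d$, so Step 2 gives $\tilde\psi+\tilde V\cos(\varphi/\delta)\in\cR$.
On $\supp(c\chi)$, the quantities \eqref{eq:sigma} for $(\tilde\psi,\tilde V,\varphi)$ are
\[
\alpha=\Omega\omega(1+qd)+\dot a_\psi,\qquad \beta^2=\Omega^2\omega^2\,qd\,(2+qd).
\]
Hence $\alpha^2-\beta^2=\Omega^2\omega^2+2\Omega\omega(1+qd)\dot a_\psi+\dot a_\psi^2$.
For large $\Omega$, it follows that $\alpha>|\beta|$ and
\[
\sigma\beta=\sqrt{\alpha^2-\beta^2}-\alpha=qd\,(\dot a_\psi-\Omega\omega)+O(1/\Omega).
\]
Since $\tilde V=(\beta/d)\e_1$, we get $\tilde\psi+\sigma\tilde V=\mathcal T\psi+O(1/\Omega)$.
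By Lemma~\ref{lem:ripple}, $\mathcal T\psi$ is realizable for every $\psi\in\cR$.
Finally, for $\kappa\in\cD^m$,
\[
\mathcal T\psi+\kappa=\mathcal T\Big(\psi+\kappa-\frac{q\,\kappa^\top Da}{1+qd}\,\e_1\Big),
\]
and the argument on the right lies in $\cR$ by Step 2.
So $\mathcal T\psi\in\cR$.

\emph{Step 4: derivatives along the drift.}
We show that $D_0a\in\cA$ for $a\in\cA$.
The term $\dot a_\psi$ in \eqref{eq:T} depends on $\psi$, and we remove this dependence by localization.
For $\eta>0$, take smooth functions $\chi_l$ on $\R^m$, $l\in\mathbb Z^m$, supported in the cubes $\eta l+[-\eta,\eta]^m$ and with $\sum_l\chi_l^2=1$.
At most $2^m$ of them are nonzero at any point.
Fix a sign and let
\[
a_l\coloneqq a-(\eta l\mp2\eta\e_1)^\top b\in\cA.
\]
On the support of $\chi_l(Da)$, we have $\pm D_1a_l\ge\eta$ and $|Da_l|\le3\sqrt m\,\eta$.
So Step 3 applies to the pair $(a_l,\chi_l(Da))$ and gives a map $\mathcal T_l:\cR\to\cR$.
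For any feedback $\psi'$,
\[
(\dot a_l)_{\psi'}=\tilde a+(D_0b+\psi')^\top Da_l,\qquad \tilde a\coloneqq D_0a-(D_0b)^\top Da.
\]
Apply to $\psi$, one after another, all $\mathcal T_l$ with $|l|\le\eta^{-2}$.
These maps act pointwise, and at most $2^m$ of them act at any point.
So the intermediate feedbacks are bounded on the ball, uniformly in $\eta\le1$.
For small $\eta$, the result is therefore $\psi\pm c^2\tilde a\,\e_1+O(\eta)$, and it lies in $\cR$.
By \eqref{eq:criterion}, $\tilde a\in\cA$.
Since $(D_0b)^\top Da\in\cA$, we conclude that $D_0a\in\cA$.

\emph{Step 5: conclusion.}
The components of $D_0\zeta=F\zeta+Lh(x)$ lie in $\cA$, and $L$ has full column rank.
So the components of $h$ lie in $\cA$.
On functions of $x$, $D_0=\cL_f$ and $D_i=\cL_{g_i}$.
By Assumption~\ref{hyp:obs}, $\cA$ separates the points of $\R^{n+\mu}$.
By the Stone--Weierstrass theorem, it contains every smooth function.
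\end{proof}

\subsection{Controller Design}
No clock runs on $\Sigma$, so near $\Sigma$ the feedback must not use $x$.
The next lemma shows that an unambiguous feedback can be modified there at little cost.

\begin{lemma}\label{lem:thin}
Let $\psi$ be unambiguous on $\B_{r+1}$.
For all $T$ and $\varepsilon$, there are a filter feedback $\kappa_0$ and $c\in C_c^\infty(\R^\mu\setminus\Sigma)$ such that $\kappa_0+c(\psi-\kappa_0)$ $(r,T,\varepsilon)$-tracks $\psi$.

Suppose, in addition, that $\psi=K\zeta$ near $z=0$ and that $z=0$ is the only stationary point with $\zeta=0$.
Then one can take $\kappa_0=K\zeta$ on a ball about $\zeta=0$ that does not depend on $T$ and $\varepsilon$.
\end{lemma}
\begin{proof}
By Gronwall's inequality, there is $\eta>0$ such that adding to $\psi$ a measurable input of size at most $\eta$ moves solutions by at most $\varepsilon/2$, for $t\le T$ and within $\B_{r+1}$.
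The set $\mathcal Z\coloneqq\{z\in\cN\cap\B_{r+1}:|\psi-\bar u|\ge\eta\}$ is compact.
Fix $\zeta^\star$.
The values of $\psi-\bar u$ at the points of $\mathcal Z$ with $\zeta=\zeta^\star$ have a compact convex hull that excludes zero.
So some vector $v$ satisfies $v^\top(\psi-\bar u)>0$ at these points and, by compactness, at all points of $\mathcal Z$ with $\zeta$ near $\zeta^\star$.
Gluing the maps $\bar u(\zeta)+v$ with a partition of unity gives a filter feedback $\kappa_0$ with
\begin{equation}\label{eq:acute}
(\kappa_0-\bar u)^\top(\psi-\bar u)>0\quad\text{on }\mathcal Z.
\end{equation}
Under the additional hypotheses, the points of $\cN\cap\B_{r+1}$ with small $\zeta$ are close to $z=0$, so $\psi=K\zeta$ at all of them.
Thus $K\zeta$ satisfies \eqref{eq:acute} over a ball independent of $\eta$, and we glue so that $\kappa_0=K\zeta$ on the ball of half the radius.

Take $c_j\in C_c^\infty(\R^\mu\setminus\Sigma)$ with values in $[0,1]$, equal to one where $|\zeta|\le j$ and $\operatorname{dist}(\zeta,\Sigma)\ge1/j$.
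Suppose that no feedback $\kappa_0+c_j(\psi-\kappa_0)$ tracks $\psi$.
Then each has a solution $z_j$ whose distance from a solution of $\psi$ in $\B_r$, with the same initial state, first equals $\varepsilon$ at a time $t_j\le T$.
These solutions are uniformly Lipschitz.
Along a subsequence, they converge uniformly, $t_j$ converges, and $c_j(\zeta_j(\cdot))$ converges weakly-$*$ to some $c_\infty(\cdot)$ with values in $[0,1]$.
The limit $z$ of $z_j$ stays in $\B_{r+1}$ and ends at distance $\varepsilon$ from the corresponding solution of $\psi$.
It is driven by the input
\[
u=(1-c_\infty)\kappa_0+c_\infty\psi.
\]
We obtain a contradiction by showing that $|u-\psi|\le\eta$ almost everywhere.

Outside $S\coloneqq\{t:\zeta(t)\in\Sigma\}$, we have $c_\infty=1$ almost everywhere.
On $S$, we use the fact that the derivative of a Lipschitz function vanishes almost everywhere on its zero set.
This gives $\dot\zeta\in\Sigma$, while $\dot\zeta=H(w-\bar w(\zeta))$.
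Since $\nu\ge2$, the vectors $\ell$ and $\Lambda\ell$ are independent, so $\Sigma\cap\im H=\{0\}$.
Hence $\dot\zeta=0$, $u=\bar u$, and $h(x)=\bar y$ almost everywhere on $S$.
Applying the same fact to $h(x)-\bar y(\zeta)$, and then successively to each function $\cL^i_{f+g\bar u(\zeta)}h(x)$, $i\ge1$, shows that $z(t)\in\cN$ almost everywhere on $S$.
At these times, $(1-c_\infty)(\kappa_0-\bar u)+c_\infty(\psi-\bar u)=0$.
By \eqref{eq:acute}, this is impossible on $\mathcal Z$.
Hence $|u-\psi|=|\bar u-\psi|<\eta$.
\end{proof}

We can now state the first main result.
It places no relation between $\nu$ and $n$.

\begin{theorem}\label{thm:track}
Consider any filter \eqref{eq:controller} of order $\nu\ge2$.
Let Assumption~\ref{hyp:obs} hold, and let $\psi$ be an unambiguous feedback.
Then:
\begin{enumerate}
\item For every $(r,T,\varepsilon)$, some filter feedback $(r,T,\varepsilon)$-tracks $\psi$.
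\item Suppose that $\psi$ makes the origin asymptotically stable, with a compact set $\cK$ in its basin.
For every $\varepsilon>0$, there is a filter feedback whose solutions from $\cK$ stay within $\varepsilon$ of those of $\psi$ for all $t\ge0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Item 1 follows from Lemmas~\ref{lem:thin} and \ref{lem:main} by transitivity.
For item 2, choose $\varepsilon_1\le\min\{1,\varepsilon/3\}$ such that the solutions of $\psi$ from $\B_{2\varepsilon_1}$ converge to zero and stay in $\B_{\varepsilon/3}$.
Choose $r$ and $T$ such that those from $\cK\cup\B_{2\varepsilon_1}$ stay in $\B_r$ and lie in $\B_{\varepsilon_1}$ at time $T$.
Let $\kappa$ $(r,T,\varepsilon_1)$-track $\psi$.
By induction, its solutions from $\cK$ lie in $\B_{2\varepsilon_1}$ at times $T,2T,\dots$, and hence in $\B_{2\varepsilon/3}$ for all $t\ge T$.
\end{proof}

\begin{remark}\label{rem:price}
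The approximation concerns the state, not the input.
Each use of Lemma~\ref{lem:ripple} adds a finer ripple of large amplitude, and we give no bound on $\kappa$ or on its derivatives.
One can place an integrator before the plant and add its state to the outputs.
If the extended plant satisfies the hypotheses, the physical input is then approximated too, because it is part of the state.
This extension also makes a non-affine plant affine in the input.
\end{remark}

\section{Exact Stabilization}\label{sec:exact}
Let $(A,B,C)$ be the linearization of \eqref{eq:plant} at the origin.

\begin{assumption}\label{hyp:local}
The pair $(C,A)$ is observable, and the plant is zero-state observable: $\cL_f^jh(x)=0$ for all $j\ge0$ only if $x=0$.
\end{assumption}

The second condition says that $z=0$ is the only stationary point with $\zeta=0$.

\subsection{The Linear Gain}
Call $K\in\R^{m\times\mu}$ a \emph{stabilizing gain} if the Jacobian of \eqref{eq:loop} at the origin is Hurwitz for $\psi=K\zeta$.
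This depends only on the linearization and the filter.
For $m=p=1$, such gains are what \cite[Algorithm~2]{bosso24} computes from data of the linearized plant.
The next lemma is a known consequence of the non-minimal realization \cite{kreisselmeier,bosso24}, and we include a proof for completeness.

\begin{lemma}\label{lem:linear}
If $(A,B)$ is stabilizable, $(C,A)$ is observable, and $\nu\ge n$, then a stabilizing gain exists.
\end{lemma}
\begin{proof}
By adding stable, observable, uncontrolled modes to the linear plant, we may assume $n=\nu$.
Choose $L_0$ such that $A_0\coloneqq A-L_0C$ has the characteristic polynomial of $\Lambda$.
The entries of $(sI-\Lambda)^{-1}\ell$ span the strictly proper rational functions with this denominator.
Hence $(sI-A_0)^{-1}[L_0\ B]=\Pi(sI-F)^{-1}H$ for some matrix $\Pi$.
As $(F,H)$ is controllable, $\Pi H=[L_0\ B]$ and $\Pi F=A_0\Pi$.
So $\epsilon\coloneqq x-\Pi\zeta$ obeys $\dot\epsilon=A_0\epsilon$.
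Take $K=K_x\Pi$ with $A+BK_x$ Hurwitz.
\end{proof}

Any stabilizing gain can be inserted into a given feedback near the origin.
This is an instance of uniting local and global controllers \cite{andrieuprieur}, and it follows from the convexity of the stabilization LMI.

\begin{lemma}\label{lem:unite}
Let $\psi$ make the origin locally exponentially stable, and let $K$ be a stabilizing gain.
There are $r_0,C_0,\lambda>0$ with the following property.
For every $\rho>0$, some feedback $\psi_\rho$ equals $\psi$ outside $\B_\rho$, equals $K\zeta$ near the origin, and has solutions with $|z(t)|\le C_0e^{-\lambda t}|z(0)|$ whenever $|z(0)|\le r_0$.
\end{lemma}
\begin{proof}
Let $J$ and $K_0$ be the Jacobians of $X_0$ and $\psi$ at the origin, and let $K_1\coloneqq[0\ \ K]$.
For $i=0,1$, take $P_i\succ0$ such that $(J+\Gamma(0)K_i)P_i$ has negative definite symmetric part.
The same property then holds, for all $s\in[0,1]$, for
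\[
P_s\coloneqq(1-s)P_0+sP_1,\qquad K_s\coloneqq\big((1-s)K_0P_0+sK_1P_1\big)P_s^{-1}.
\]
Let $\chi:\R\to[0,1]$ be smooth, zero on $(-\infty,0]$, and one on $[1,\infty)$.
For $\eta>0$, set $s(z)\coloneqq\chi(\eta\log(\rho/|z|))$, so that $s=1$ near the origin and $|z||\nabla s|=O(\eta)$.
Define
\[
\psi_\rho\coloneqq K_{s(z)}z+(1-s(z))(\psi-K_0z),\qquad W\coloneqq z^\top P_{s(z)}^{-1}z.
\]
Near the origin, $\dot W\le-\gamma|z|^2+O(|z|^3)+O(\eta|z|^2)$, where $\gamma>0$ and all constants are independent of $\rho$.
Fix $\eta$ small.
\end{proof}

\subsection{Controller Design}

\begin{theorem}\label{thm:exact}
Consider any filter \eqref{eq:controller} of order $\nu\ge2$, and let Assumptions~\ref{hyp:obs} and \ref{hyp:local} hold.
For each compact set $\cK\subset\R^{n+\mu}$, the following are equivalent:
\begin{enumerate}
\item Some filter feedback $\kappa$ stabilizes $\cK$.
\item There is a stabilizing gain $K$, and some unambiguous feedback $\psi$ stabilizes $\cK$.
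\end{enumerate}
Moreover, given any such $K$ and $\psi$ and any $\varepsilon>0$, one can choose $\kappa$ so that $\kappa(\zeta)=K\zeta$ near $\zeta=0$ and its solutions from $\cK$ stay within $\varepsilon$ of those of $\psi$ for all $t\ge0$.
\end{theorem}
\begin{proof}
If item 1 holds, take $\psi=\kappa$ and let $K$ be the Jacobian of $\kappa$ at zero.

For the converse, we use the following observation.
Let $\psi'$ stabilize $\cK$, with solutions from $\cK$ contained in $\B_r$, and let $U$ be a neighborhood of the origin.
Then there are $T$ and $\varepsilon'$ such that any feedback that equals $\psi'$ on $U$ and $(r,T,\varepsilon')$-tracks $\psi'$ also stabilizes $\cK$, with solutions within $\varepsilon/3$ for all time.
Indeed, it suffices that both solutions lie at time $T$ in a small invariant neighborhood of the origin contained in $U$ and in the basin.

Assume $\varepsilon\le1$, and take $r$ such that the solutions of $\psi$ from $\cK$ stay in $\B_{r-1}$.
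We modify $\psi$ three times.

First, let $\psi_1\coloneqq\psi_\rho$ be given by Lemma~\ref{lem:unite}.
The solutions of $\psi$ and $\psi_1$ agree until they reach $\B_\rho$, and afterwards both are $O(\rho)$.
So, for small $\rho$, $\psi_1$ stabilizes $\cK$ with an error of at most $\varepsilon/3$.

We check that $\psi_1$ is unambiguous on $\B_{r+1}$ for small $\rho$.
By zero-state observability and compactness, points of $\cN\cap\B_{r+1}$ with small $\zeta$ have small $x$.
By observability of $(C,A)$, the map $x\mapsto(\cL^j_{f+gu}h(x))_{j=0}^{n-1}$ is injective on a fixed neighborhood of zero for all small $u$.
Hence each small $\zeta$ belongs to at most one point of $\cN\cap\B_{r+1}$, and the condition of Definition~\ref{def:unamb} holds trivially there.
For all other $\zeta$, we have $\psi_1=\psi$.

Second, Lemma~\ref{lem:thin} gives feedbacks $\psi_2=\kappa_0+c(\psi_1-\kappa_0)$ that track $\psi_1$ with any horizon and accuracy.
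They all equal $K\zeta$ on one neighborhood of $z=0$.
By the observation, one of them stabilizes $\cK$, with a further error of at most $\varepsilon/3$.
Fix this $\psi_2$.

Third, take an open set $O\supset\supp c$ whose closure does not meet $\Sigma$.
All elements of $\kappa_0+C_c^\infty(O)^m$ equal $K\zeta$ on one neighborhood of $\zeta=0$.
By Lemma~\ref{lem:main}, they track $\psi_2$ with any radius, horizon, and accuracy.
The observation, applied to $\psi_2$, gives the required $\kappa$.
\end{proof}

\begin{corollary}\label{cor:main}
Let Assumptions~\ref{hyp:obs} and \ref{hyp:local} hold.
Let a smooth state feedback $u=k(x)$, with $k(0)=0$, make the origin of \eqref{eq:plant} globally asymptotically and locally exponentially stable.
Suppose that $k$ is unambiguous, as is automatic if a constant input and a constant output determine the state.
Then, for every filter of order $\nu\ge\max\{n,2\}$, every compact set $\cK\subset\R^{n+\mu}$ is stabilized by some filter feedback.
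\end{corollary}
\begin{proof}
As $F$ is Hurwitz, $\psi=k(x)$ stabilizes every compact set.
The pair $(A,B)$ is stabilizable, so Lemma~\ref{lem:linear} and Theorem~\ref{thm:exact} apply.
\end{proof}

\begin{remark}
For $n\ge2$, the order in Corollary~\ref{cor:main} cannot be lowered.
For the plant $1/s^n$ and any gain $K$, the closed-loop characteristic polynomial has a factor $s^np_1(s)+p_2(s)$ with $\deg p_1=\nu$ and $\deg p_2<\nu$.
If $\nu<n$, its coefficient of $s^{n-1}$ is zero, so it is not Hurwitz.
By Theorem~\ref{thm:track}, order two still gives practical stabilization.
\end{remark}

\section{Data-Driven Control from Input-Output Data}\label{sec:data}
Now let the plant be unknown, and let $\cK\coloneqq\{(x,\zeta):|x|\le R,\ |\zeta|\le R\}$ for some $R>0$.
By Theorem~\ref{thm:exact}, the filter can be fixed before the experiments, so only a static map has to be learned.

\begin{assumption}\label{hyp:bounded}
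Every solution of \eqref{eq:plant} with bounded input and output is bounded on its forward interval of existence.
\end{assumption}

For $\rho\in(0,1)$, let $\Ts\coloneqq\rho^2$.
Let $\mathcal W_\rho$ be the set of input-output trajectories $w:[0,T]\to\R^{p+m}$ of \eqref{eq:plant} such that $|x(0)|\le R$, $T$ is a multiple of $\Ts$, and $T$, $\sup|w|$, and the Lipschitz constant of $w$ are at most $1/\rho$.

\begin{definition}
A finite set of measurable records is \emph{$\rho$-exciting} if each record is uniformly within $\rho$ of an element of $\mathcal W_\rho$ of the same length, and each element of $\mathcal W_\rho$ is uniformly within $\rho$ of a record of the same length.
\end{definition}

Such sets exist by the Arzel\`a--Ascoli theorem, and the records may contain noise of amplitude $\rho$.
Let $\mathbf m(\zeta)$ be the vector of all monomials in $\zeta$ of degrees $1,\dots,M$.
Algorithm~\ref{alg:data} follows the idea of unfalsified control \cite{safonov}: it looks for a polynomial feedback that could not have generated any record that decays too slowly.

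\begin{algorithm}[t]
\caption{Nonlinear Controller Design from Input-Output Data}\label{alg:data}
\begin{algorithmic}
\State \textbf{Initialization}
\State \emph{Dataset:} records $w_j=(y_j,u_j)$ on intervals $[0,T_j]$.
\State \emph{Tuning:} $(\Lambda,\ell)$, $M\in\mathbb N$, $\rho\in(0,1)$, and a finite $\rho$-dense subset $\mathcal G$ of $\B_R\subset\R^\mu$.
\State \textbf{Data Batches Construction}
\State Keep the records with $|w_j(T_j)|>Me^{-T_j/M}+\rho^{1/3}$.
\State For each of them and each $\hat\zeta(0)\in\mathcal G$, simulate $\dot{\hat\zeta}=F\hat\zeta+Hw_j$ and form
\[
U\coloneqq[u_j(0)\ \ u_j(\Ts)\ \cdots\ u_j(T_j)],\qquad
Z\coloneqq[\mathbf m(\hat\zeta(0))\ \ \mathbf m(\hat\zeta(\Ts))\ \cdots\ \mathbf m(\hat\zeta(T_j))].
\]
\State \textbf{Stabilizing Gain Computation}
\State Find a matrix $\Theta$ such that
\begin{equation}\label{eq:program}
\|\Theta\|_{\max}\le M,\qquad \|U-\Theta Z\|_{\max}\ge\sqrt\rho\quad\text{for every batch }(U,Z).
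\end{equation}
\State \textbf{Control Deployment}
\State Use \eqref{eq:controller} with $\kappa(\zeta)=\Theta\,\mathbf m(\zeta)$ and any $\zeta(0)\in\B_R$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:data}
Consider Algorithm~\ref{alg:data}.
Let Assumptions~\ref{hyp:obs}--\ref{hyp:bounded} and item 2 of Theorem~\ref{thm:exact} hold.
For every sufficiently large $M$, there is $\rho^\star>0$ such that, for all $\rho\le\rho^\star$ and every $\rho$-exciting dataset:
\begin{enumerate}
\item Problem \eqref{eq:program} is feasible.
\item For every solution $\Theta$ of \eqref{eq:program}, the filter feedback $\Theta\,\mathbf m$ stabilizes $\cK$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\kappa$ stabilize $\cK$.
A local quadratic Lyapunov function and continuous dependence on finite intervals give two standard facts.
First, any feedback that vanishes at zero and is sufficiently $C^1$-close to $\kappa$ on a large ball also stabilizes $\cK$.
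Second, for $u=\kappa(\zeta)+d(t)$ with $\sup|d|$ small, the solutions from $\cK$ satisfy
\begin{equation}\label{eq:iss}
|z(t)|\le C_1\big(e^{-\lambda t}+\sup|d|\big)
\end{equation}
for some $C_1,\lambda>0$.

1) By Theorem~\ref{thm:exact} and the first fact, some polynomial $\kappa^\star$ stabilizes $\cK$.
For large $M$, it equals $\Theta^\star\mathbf m$ with $\|\Theta^\star\|_{\max}\le M$.
Suppose that a record $w_j$ and an initial state in $\mathcal G$ give $\|U-\Theta^\star Z\|_{\max}<\sqrt\rho$.
Let $w\in\mathcal W_\rho$ be within $\rho$ of $w_j$, and let $\zeta$ be its filtered version, with $\zeta(0)=\hat\zeta(0)$.
Then $\zeta-\hat\zeta=O(\rho)$, and both $w$ and $\zeta$ vary by $O(\rho)$ between samples.
Hence $u-\kappa^\star(\zeta)=O(\sqrt\rho)$ as long as $|z|\le2C_1$.
By \eqref{eq:iss}, this holds on all of $[0,T_j]$ for small $\rho$.
So $|w_j(T_j)|\le C_2(e^{-\lambda T_j}+\sqrt\rho)$, with $C_2$ independent of $M$ and $\rho$.
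For $M\ge\max\{C_2,1/\lambda\}$ and small $\rho$, this record is not kept.
Thus $\Theta^\star$ solves \eqref{eq:program}.

2) Fix $M$.
If the claim fails, there are $\rho_i\to0$, $\rho_i$-exciting datasets, and solutions $\Theta_i\to\Theta$ such that no $\Theta_i\mathbf m$ stabilizes $\cK$.
By the first fact, it suffices to show that $\kappa\coloneqq\Theta\mathbf m$ does.

Take a solution of $\kappa$ from $\cK$ on an interval $[0,T]$.
The solutions of $\Theta_i\mathbf m$ from the same point converge to it.
For large $i$, their input-output trajectories, cut at the last sampling time, lie in $\mathcal W_{\rho_i}$.
A record within $\rho_i$ and a point of $\mathcal G$ within $\rho_i$ of $\zeta(0)$ then give $\|U-\Theta_iZ\|_{\max}=O(\rho_i)<\sqrt{\rho_i}$.
By \eqref{eq:program}, that record was not kept.
In the limit,
\begin{equation}\label{eq:envelope}
|w(T)|\le Me^{-T/M}
\end{equation}
along every solution of $\kappa$ from $\cK$.
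By Assumption~\ref{hyp:bounded}, these solutions are bounded and complete.
Each limit point of $x(t)$ gives zero output under zero input, so $z(t)\to0$ by Assumption~\ref{hyp:local}.

It remains to show that the closed-loop Jacobian $J$ is Hurwitz.
By \eqref{eq:envelope} and continuous dependence, $w$ is uniformly small when $z(0)$ is small.
Write $\dot x=(A-L_0C)x+L_0y+g(x)u+O(|x|^2)$ with $A-L_0C$ Hurwitz.
It follows that the origin is stable and that all small solutions are $O(e^{-\lambda' t})$ for some $\lambda'>0$.
Take $\gamma\in(0,\lambda')$ such that $J+\gamma I$ has no imaginary eigenvalue.
If $J$ is not Hurwitz, there is a symmetric matrix $P$ with a positive eigenvalue and $(J+\gamma I)^\top P+P(J+\gamma I)\succ0$.
Then $e^{2\gamma t}z^\top Pz$ is nondecreasing along small solutions.
This contradicts their decay when $z(0)^\top Pz(0)>0$.
\end{proof}

\begin{remark}
Problem \eqref{eq:program} is a mixed-integer linear feasibility problem.
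Unlike the LMI of \cite{bosso24}, it is not convex and needs many experiments, whose number grows very fast as $\rho\to0$.
The thresholds on $M$ and $\rho$ depend on the plant and are not explicit.
\end{remark}

\section{Examples}\label{sec:examples}
The three plants below are scalar and analytic, with $g=1$ and linearization $\dot x=u$, $y=x$.
Their output maps are not periodic, so the derivatives of $h$ separate points.
At a stationary point, $x$ is an equilibrium for $\bar u$, since otherwise $h$ would be constant.
In each case, it follows that Assumptions~\ref{hyp:obs} and \ref{hyp:local} hold.

\subsection{A Plant That Needs a Nonlinear Map}
Consider
\[
\dot x=u-x\sin(x^2),\qquad y=x\cos(x^2).
\]
Its equilibria satisfy $y+\mathrm iu=xe^{\mathrm ix^2}$.
This spiral does not cross itself, so every feedback is unambiguous.
By Corollary~\ref{cor:main} with $k(x)=x\sin(x^2)-x$, any filter of order two can stabilize any compact set.

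No linear gain can do so, whatever the order of the filter.
At steady state, $u=K\zeta$ is one homogeneous linear equation in $(y,u)$.
Every line through the origin meets the spiral again at some $x\in(0,\sqrt\pi]$, which gives a second closed-loop equilibrium.

\subsection{The Condition at Steady States Cannot Be Dropped}
The plant
\[
\dot x=x^2+u,\qquad y=x-x^3
\]
is globally exponentially stabilized by $k(x)=-x^2-x$.
Its equilibria $x=\pm1$ share $(y,u)=(0,-1)$, and $k-u$ has opposite signs at them.

Let a filter feedback $\kappa$, of any order, make the origin locally exponentially stable.
Let $z(x)=(x,\zeta(x))$ be the stationary point with $\bar u=-x^2$, and set $\gamma(x)\coloneqq\kappa(\zeta(x))+x^2$.
Then $X_\kappa(z(x))=\Gamma\gamma(x)$.
As the closed-loop Jacobian is nonsingular, $\gamma$ changes sign at zero.
But $\gamma(1)=\gamma(-1)$, so $\gamma$ has another zero in $[-1,1]$.
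Hence no filter feedback stabilizes the set $z([-1,1])$.

\subsection{Semiglobal Cannot Be Replaced by Global}
The plant $\dot x=x^3+u$, $y=x$ satisfies all hypotheses of Corollary~\ref{cor:main}.
Take any filter feedback $\kappa$, let $\zeta(0)=0$, and let $x(0)=x_0$ be large.
While $|\zeta|\le1$, the input is bounded, so $\dot x\ge x^3/2$.
This phase lasts at most $1/x_0^2$, and during it $\int y\,\mathrm dt\le2/x_0$.
Thus $\zeta=O(1/x_0)$ never leaves the unit ball, and $x$ escapes in finite time.

\section{Conclusion}\label{sec:conclusion}
We studied which control-affine plants can be stabilized by a static function of linear filters of the input and the output.
Under Assumptions~\ref{hyp:obs} and \ref{hyp:local}, a filter of order at least two stabilizes a compact set exactly when it suffices for the linearization and an unambiguous state feedback stabilizes that set.
The nonlinearity and the size of the basin affect only the static map.
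With Assumption~\ref{hyp:bounded}, this map can be obtained from sufficiently dense input-output data.
Open problems include bounds on the input amplitude and the noise sensitivity, their trade-off with the filter order, and classes of plants for which the design from data is convex.

\end{document}
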